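# How Much Noise Can Bi-sparsity Pursuit Remove? A Square-Root Threshold for Its Global Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bi-sparsity pursuit, a non-convex optimization that clusters data from a union of subspaces while removing sparse noise. Its existing probabilistic guarantee concerns a local optimum and places no limit on the size of the noise. We ask how much noise a *global* optimum can remove when the regularization parameter is chosen in the best possible way. We first show that, for arbitrary data, the $\ell_1$ norms of the two outputs obey a product bound that does not involve this parameter. We then consider $n$ Gaussian samples from subspaces of dimension proportional to $n$. If the relative $\ell_1$ mass of a randomly supported noise is $o(n^{-1/2})$, then for an explicit parameter every global optimum recovers the noise and separates the subspaces, up to a vanishing relative error. If the mass exceeds a constant times $n^{-1/2}$, then for every parameter, every global optimum estimates the noise with relative error bounded away from zero.

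## 1. Introduction

Sparse subspace clustering (SSC) [1] partitions data from a union of subspaces by writing each sample as a combination of the others with least $\ell_1$ norm. In vision applications, the observed matrix is $X=L+E\in\mathbb R^{m\times n}$, where only $L$ follows the subspace model and $E$ is a sparse foreground. Bi-sparsity pursuit, or RoSuRe [2], estimates the noise and the representation together:

$$\min_{W,E'}\ \|W\|_1+\lambda\|E'\|_1\quad\text{subject to}\quad (X-E')W=X-E',\quad \operatorname{diag}W=0. \tag{1}$$

Here $\|\cdot\|_1$ is the entrywise norm and $\lambda>0$. The feasible set is closed and the objective is coercive, so global optima exist. We denote any of them by $(\hat W,\hat E)$.

Panahi, Bian, Krim and Dai [3] give conditions under which the true noise is a local optimum of (1) for all large $\lambda$. They note that this point ceases to be global when $\lambda$ is extremely large. This may look like a matter of tuning. We ask whether it is: *how much noise can (1) remove at its best value of $\lambda$?*

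Our answer has two parts. First, for every data set, the fraction of the data that (1) labels as noise is at most about four divided by the average $\ell_1$ norm of a column of $\hat W$. Second, this obstruction is of the right order. In the proportional regime of [3], it predicts a breakdown at relative noise mass $n^{-1/2}$, and we prove recovery below this level with no logarithmic gap.

### 1.1. Related Work

Noiseless SSC is analyzed in [4], and convex variants for noisy or corrupted data in [5, 6]. In these methods the dictionary is fixed, whereas (1) may alter it. Bian and Krim [2] give a sufficient condition for global recovery by a block-constrained form of (1). It is a condition on all perturbations of the data, and is not verified there for a generative model. The closest work to ours is the local analysis in [3]. Degenerate global optima of self-expressive objectives with learned embeddings are studied in [7]. Recent work on factorized robust PCA [8] treats first-order optimality and local geometry for a different objective. We are not aware of an earlier recovery threshold for the global optima of (1).

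Several of our tools have precedents. The construction in Section 2 is a weighted form of the local parity checks of locally repairable codes [9]. Lemma 1 uses the volume estimate of Ball and Pajor [10] in a net argument of Gluskin's type. Lemma 2 is related to the preservation of volumes by Gaussian maps [11]. Lemma 5 is a random-support version of the regularity condition of [3].

## 2. A Bound for Arbitrary Data

**Theorem 1.** *For every $X\ne0$ and every $\lambda>0$, every global optimum of (1) satisfies*

$$\frac{\|\hat W\|_1}{n}\left(\frac{\|\hat E\|_1}{\|X\|_1}-\frac1n\right)\le4. \tag{2}$$

*Proof.* Take $t\ge1$ and $r=\lceil n/t\rceil$. Call the $r$ columns of smallest $\ell_1$ norm *hubs*. Split the other columns into $r$ possibly empty groups of size at most $t$, one for each hub. Overwrite each hub by $1/t$ times the sum of its group.

A hub is now represented by its group at cost at most $1$. A group member equals $t$ times its hub minus the other members, which costs at most $2t$. We obtain a feasible point with

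$$\|W\|_1\le2nt,\qquad \|E'\|_1\le\Big(\frac rn+\frac1t\Big)\|X\|_1\le\Big(\frac1n+\frac2t\Big)\|X\|_1 .$$

For $0<t<1$, the point $(0,X)$ satisfies the same final bounds. Minimizing over $t>0$ gives

$$\|\hat W\|_1+\lambda\big(\|\hat E\|_1-\|X\|_1/n\big)\le4\sqrt{n\lambda\|X\|_1}.$$

If the second term on the left is negative, (2) is trivial. Otherwise, (2) follows from $4xy\le(x+y)^2$. □

The competitor is exactly feasible, so (2) also holds for the quadratic penalty formulation of [3], with any penalty weight.

## 3. Recovery Guarantees

### 3.1. Previous Work: Local Case

The model of [3] has a constant number of subspaces of dimension $d$, with $\rho d$ samples from each. The noise is adversarial, with $O((n/\log n)^{1/4})$ errors per row and arbitrary amplitude. Under further geometric conditions, [3, Theorem 1] states that the true noise and a subspace-preserving $W$ form a local optimum.

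The columns of this $W$ have $\ell_1$ norm of order $\sqrt n$ [3, Lemma 2]. By (2), this point is not a global optimum for any $\lambda$ once $\|E\|_1/\|X\|_1$ exceeds a constant times $n^{-1/2}$. It remains to decide whether the global optimum is then far from the truth, and whether other competitors win at lower noise levels.

### 3.2. Probabilistic Guarantee for Global Optima

Fix $K\ge1$, $\rho>1$ and $b\ge1$. Let $d\to\infty$, with $D=Kd$, $n=K\rho d$ and $m/n^2\to\infty$. The clean data is $L=UA$. The matrix $U\in\mathbb R^{m\times D}$ has independent $N(0,1)$ entries. The matrix $A\in\mathbb R^{D\times n}$ is independent of $U$ and block diagonal, with $K$ blocks of size $d\times\rho d$ having independent $N(0,1/d)$ entries. The blocks are the clusters, and the entries of $L$ are of order one. We write $\mathcal P_\Lambda W$ for the entries of $W$ that join different clusters.

Let $1/n\le p\le\sigma\le1$. The set $\mathcal E\subseteq[m]\times[n]$ contains each position with probability $p$, independently of the other positions and of $(U,A)$. The noise is any matrix $E$ supported on $\mathcal E$, possibly depending on $L$, whose columns $E_j$ satisfy

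$$\|E\|_1\ge\sigma mn/b,\qquad \|E_j\|_2^2\le b^2\sigma^2m/p. \tag{3}$$

Thus $p$ is the density of the errors, $\sigma/p$ is their typical amplitude, and $\sigma$ is their relative $\ell_1$ mass. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 2.** *There are positive constants $\nu_0,c_*,C_*$, depending only on $K,\rho,b$, with the following properties.*

*a) Suppose that $\sigma\sqrt n\to0$. Fix $\nu\in(0,\nu_0]$ and set $\lambda=\nu\sqrt n/(\sigma m)$. For every $\epsilon>0$, w.h.p. every global optimum of (1) satisfies*

$$\|\hat E-E\|_1\le\epsilon\|E\|_1,\qquad\|\mathcal P_\Lambda\hat W\|_1\le\epsilon\|\hat W\|_1 .$$

*b) Suppose that $\sigma\sqrt n\ge C_*$. W.h.p., for all $\lambda>0$ simultaneously, every global optimum satisfies*

$$\|\hat E-E\|_1\ge c_*\|E\|_1 .$$

*Proof.* See Section 4. □

### 3.3. Discussion

When the errors have the same amplitude as the data, as with pixel intensities, we have $\sigma=p$. The threshold is then of order $\sqrt n$ errors per row. A fixed error density, however small, eventually defeats the global optimum. Beyond the threshold, an algorithm for (1) can denoise accurately only by failing to minimize it.

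Part (a) replaces local by global optimality, and the exponent $1/4$ of [3] by the optimal exponent $1/2$. It does not contain the result of [3]. It uses random subspaces, a random support and $m\gg n^2$, and it gives vanishing relative error rather than exact recovery. We do not prove exact recovery or an algorithmic guarantee. The proof of part (b) does not use the randomness of the support.

## 4. Technical Details of the Analysis

The difficulty is that (1) chooses its dictionary after seeing the data. We first show that a small $\ell_1$ change of $L$ creates few substantially new linear relations. We then construct dual vectors that no small set of relations can affect on average.

Constants $c,C$ depend only on $K,\rho,b$ and may change between lines. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\mathrm{sv}_k$ the $k$th largest singular value, $B_1^n$ the unit $\ell_1$ ball, and $e_j$ a standard basis vector. The columns of $A$ are $a_j$ and the rows of $U$ are $u_i^T$. We use the following facts.

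* A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$. For $N\ge k$, the singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [12].
* Central $k$-dimensional sections of $[-1,1]^N$ have volume at least $2^k$ [13]. Hence, if $G\in\mathbb R^{k\times N}$ has rank $k$ and $\|G\|\le1$, then
$$\operatorname{vol}\{x:\|G^Tx\|_\infty\le1\}\ge2^k,\qquad\operatorname{vol}(GB_1^N)\le(\pi e/k)^k. \tag{4}$$
The second bound follows from the first by Santaló's inequality.

In particular, w.h.p. $\|A\|\le C$ and $\|L\|_1\le\sqrt{mn}\,\|U\|\|A\|_F\le Cmn$.

### 4.1. Rigidity of the Clean Data

For $L'\in\mathbb R^{m\times n}$, put $\Delta=L'-L$, with rows $\delta_i^T$, and $\alpha=\|\Delta\|_1/m$. Let $Q$ be the orthogonal projector onto $\ker L'$.

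**Lemma 1.** *W.h.p., $\mathrm{sv}_k(AQ)\le C\alpha/k$ for all $L'$ and all $k$.*

*Proof.* Set $c_0=e^{-8}/10$. We claim that w.h.p., for all $k\le D$, all $Y\in\mathbb R^{D\times k}$ with orthonormal columns, and all $G\in\mathbb R^{k\times n}$ with $\|G\|\le1$, fewer than $m/2$ indices $i$ satisfy

$$Y^Tu_i\in c_0k\,GB_1^n. \tag{5}$$

The pairs $(Y,G)$ have an $n^{-3}$-net in operator norm of size $e^{Ckn\log n}$. By Markov's inequality, w.h.p. fewer than $m/4$ rows have $\|u_i\|>n$. For any other row, passing to the nearest net point $(Y',G')$ changes (5) by a vector of norm at most $2n^{-2}$. Thus (5) implies

$$Y'^Tu_i\in2c_0k\,[G'\ \ I_k]\,B_1^{n+k}.$$

The Gaussian density is at most $(2\pi)^{-k/2}$ and $\|[G'\ I_k]\|\le\sqrt2$. By (4), this event has probability at most $(10c_0)^k=e^{-8k}$. It therefore occurs for $m/4$ or more rows with probability at most $2^me^{-2km}$. A union bound over the nets and $k$ proves the claim.

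Now suppose that $s=\mathrm{sv}_k(AQ)>0$. The top $k$ singular vectors give $AF=Y\Sigma$, where $F$ has orthonormal columns in $\ker L'$ and $\Sigma\succeq sI$. Since $L'F=0$,

$$Y^Tu_i=-s^{-1}G\delta_i,\qquad G=s\Sigma^{-1}F^T,\qquad\|G\|\le1 .$$

At least half of the rows have $\|\delta_i\|_1\le2\alpha$. The claim forces $2\alpha/s>c_0k$. □

**Lemma 2.** *For each $\theta\in(0,1)$ there is $R_\theta$ such that the following holds w.h.p. Let $L'$ be arbitrary, $M\le d/16$ and $g>0$. Let the columns of $V\in\mathbb R^{n\times M}$ lie in $\ker L'\cap gB_1^n$. Then*

$$\|V\xi\|\le R_\theta\,g\,n^{-1/2}\|\xi\|$$

*for all $\xi$ in a subspace of $\mathbb R^M$ of codimension at most $\theta M+C\alpha$.*

*Proof.* By scaling, take $g=\sqrt n$. Round the entries of $V$ toward zero to multiples of $R_0^2/\sqrt n$, and write $V=V_0+V_1$, where $V_0$ is the rounded matrix. The columns of $V_1$ have norm at most $R_0$, since $\|x\|^2\le\|x\|_1\|x\|_\infty$. A column of $V_0$ takes at most $(e(2R_0^2+1))^{n/R_0^2}$ values. We choose the constant $R_0$ so that this is at most $e^{\theta d/(128K)}$.

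Fix $V_0$ and a cluster. Restrict the corresponding block of $A$ to the column space of the corresponding rows of $V_0$. The result is a Gaussian matrix with $d$ rows and at most $d/16$ columns. With probability at least $1/2$, all its singular values exceed $1/2$. By Mirsky's inequality, a matrix with $r$ singular values below $1/4$ is at Frobenius distance at least $\sqrt r/4$ from this event. By concentration, more than $\theta M/(2K)$ such singular values occur with probability at most $e^{-\theta Md/(64K)}$.

Take a union bound over the clusters, $V_0$ and $M$. W.h.p., for all $L'$ and $V$, each of the following holds on a subspace of the stated codimension:

* $\|AV_0\xi\|\ge\|V_0\xi\|/4$, with codimension at most $\theta M/2$;
* $\|V_1\xi\|\le R_0\sqrt{2/\theta}\,\|\xi\|$, with codimension at most $\theta M/2$, since $\|V_1\|_F^2\le MR_0^2$;
* $\|AV\xi\|\le\|V\xi\|/8$, with codimension at most $C\alpha$, by Lemma 1.

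On the intersection, $\|V\xi\|/8\ge\|V\xi\|/4-C\|V_1\xi\|$, which proves the lemma. □

**Lemma 3.** *W.h.p., whenever $L'W=L'$ and $\operatorname{diag}W=0$,*

$$g:=1+\|W\|_1/n\ \ge\ c\min(\sqrt n,\ n/\alpha).$$

*Proof.* We may assume $g<\sqrt n/(4R_{1/4})$. At least $n/2$ columns of $I-W$ have $\ell_1$ norm at most $2g$. Choose a uniformly random set $J$ of $M=\lfloor d/(32g)\rfloor$ of them. Since the diagonal of $W$ vanishes,

$$\mathbb E\|W_{JJ}\|_1\le(2M/n)^2ng\le M/8 .$$

Fix $J$ with $\|W_{JJ}\|_1\le M/8$. The nuclear norm is at most the entrywise $\ell_1$ norm, so at most $M/4$ singular values of $W_{JJ}$ exceed $1/2$.

Let $V$ consist of the chosen columns of $I-W$. Then $\|V\xi\|\ge\|(I-W_{JJ})\xi\|\ge\|\xi\|/2$ on a subspace of codimension at most $M/4$. This subspace meets the one from Lemma 2, with $\theta=1/4$, only at zero. Hence $M/2+C\alpha\ge M$, and $\alpha\ge cn/g$. □

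#### 4.1.1 Proof of Theorem 2(b)

Suppose that $\|\hat E-E\|_1\le\|E\|_1/2$, since otherwise we are done. Put $s=\min(1,\|E\|_1/(mn))$, so that $s\ge C_*/(b\sqrt n)$. Since $\|X\|_1\le Cmn+\|E\|_1$, we have $\|\hat E\|_1/\|X\|_1-1/n\ge cs$. Theorem 1 gives $1+\|\hat W\|_1/n\le C/s$.

Apply Lemma 3 to $L'=X-\hat E$. For large $C_*$, it yields $\alpha\ge csn$, that is,

$$\|\hat E-E\|_1\ge c\min(\|E\|_1,mn).$$

W.h.p. each column of $\mathcal E$ has at most $2pm$ positions, and then (3) gives

$$\|E_j\|_1\le2b\sigma m\quad\text{for all }j. \tag{6}$$

In particular $\|E\|_1\le2bmn$, which completes the proof. □

### 4.2. Well-Spread Dual Verifiers

Let $\varphi_j=\min\{\|w\|_1:Aw=a_j,\ w_j=0\}$, and let $\Phi=\sum_j\varphi_j$ be the SSC cost of the clean data. Lemma 3 with $L'=L$ gives $\Phi\ge cn^{3/2}$.

A *$\tau$-pattern* is a matrix $T\in(n^{-1}\mathbb Z)^{n\times n}$ with zero diagonal, at most one nonzero entry per column, and $\|T\|\le\tau$. We write

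$$t_j=\|Te_j\|,\qquad O_j=\{j\}\cup\operatorname{supp}(Te_j),\qquad\tilde a_j=a_j+ATe_j .$$

Patterns will be used to show that one large coefficient makes a representation strictly more expensive.

**Lemma 4.** *For all $\eta,\tau>0$ there is $\Gamma$ such that the following holds w.h.p. We have $\max_j\varphi_j\le C\sqrt n$, and every $\tau$-pattern admits vectors $z_j\in\mathbb R^D$ and $s_j\in\mathbb R^n$, $j\in[n]$, such that:*

*a) $\|z_j\|\le C$, $\|s_j\|_\infty\le n^{-1/2}$, and $s_j$ vanishes on $O_j$. Outside $O_j$, the vector $A^Tz_j-s_j$ has norm at most $\eta$.*

*b) $z_j^T\tilde a_j\ge\varphi_j/\sqrt n+c\min(t_j^2,1)-\eta$.*

*c) For all orthogonal projectors $P,P'$ of rank at most $k$, where $k\ge\log n$, we have $\sum_j\|Pz_j\|^2\le\Gamma k$ and $\sum_j\|P's_j\|^2\le\Gamma k$.*

*d) If $T=0$, then $s_j$ is supported on the cluster of $j$.*

*The constants $c,C$ do not depend on $\eta$ or $\tau$.*

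*Proof.* Split $[n]$ into $q$ nearly equal parts, where $q$ is a large constant. For each union $J$ of two parts, define

$$\mathcal K_J=\{z:|a_l^Tz|\le n^{-1/2}\text{ for all }l\notin J\},\qquad f_J(x)=\max_{z\in\mathcal K_J}z^Tx .$$

By linear programming duality, $\varphi_j\le\sqrt n\,f_J(a_j)$ for $j\in J$.

Each cluster keeps at least $(1+\rho)d/2$ samples outside $J$. So w.h.p. all $D$ singular values of the column submatrix $A_{J^c}$ lie in $[c,C]$. When treating $J$, we condition on such an $A_{J^c}$. Then $\mathcal K_J$ lies in a ball of radius $C$, so $f_J$ is $C$-Lipschitz and $\varphi_j\le C\sqrt n$. Moreover, $\mathcal K_J$ is a product of $K$ symmetric bodies in $\mathbb R^d$, each of volume at least $(c/\sqrt n)^d$ by (4). Urysohn's inequality, which says that balls minimize mean width at a given volume, gives $\gamma_j:=\mathbb Ef_J(a_j)\ge c$ for $j\in J$.

Given $T$, assign to each $j$ a set $J\supseteq O_j$ by a fixed rule. Let $z_j$ be the Euclidean projection of $\tilde a_j/\mu$ onto $\mathcal K_J$, where $\mu$ is a small constant. Let $s_j$ be $A^Tz_j$ with its entries in $J$ set to zero. Part (d) follows from the product structure.

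As $T$ varies, only $O(n^3)$ triples $(J,j,Te_j)$ occur. For each, $z_j$ is independent of the columns $a_l$, $l\in J\setminus O_j$. Hence $\sum_{l\in J\setminus O_j}(a_l^Tz_j)^2\le C/q$, except with exponentially small probability. For large $q$, this proves (a).

The vector $z_j$ maximizes $z^T\tilde a_j-\mu\|z\|^2/2$ over $\mathcal K_J$, so $z_j^T\tilde a_j\ge f_J(\tilde a_j)-C\mu$. Suppose that $\tilde a_j=a_j\pm t_ja_l$. The mean of $f_J(\tilde a_j)$ is $\gamma_j(1+t_j^2)^{1/2}$ if $j$ and $l$ share a cluster, and $\gamma_j+t_j\gamma_l$ otherwise. By concentration, uniformly over the triples,

$$f_J(\tilde a_j)\ge\gamma_j+c\min(t_j^2,1)-o(1),\qquad\varphi_j/\sqrt n\le\gamma_j+o(1).$$

For small $\mu$, this proves (b).

For (c), fix $T$ and $J$, and let $Z$ have as columns the vectors $z_j$ assigned to $J$. As a function of $A_J$, it is odd and $(1+\tau)/\mu$-Lipschitz in Frobenius norm. For a fixed $G$ with $\|G\|_F=1$, it follows that

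$$\Pr(\langle G,Z\rangle>x)\le\exp\Big(-\frac{d\mu^2x^2}{2(1+\tau)^2}\Big).$$

The matrices $G$ of rank at most $k$ and unit Frobenius norm have a $1/4$-net of size $e^{Ckn}$ [14, Lemma 3.1]. The supremum of $\langle G,Z\rangle$ over them equals $\max_P\|PZ\|_F$. It is at most twice the maximum over the net, because a matrix of rank $2k$ splits into two orthogonal matrices of rank $k$.

There are $e^{O(n\log n)}$ patterns. A union bound therefore gives $\|PZ\|_F^2\le\Gamma'k$, with $\Gamma'$ constant, for all $T$, $P$ and $k\ge\log n$. The singular values of the corresponding matrix of vectors $s_j$ are at most $\|A\|$ times those of $Z$. Summing over the at most $q^2$ sets $J$ proves (c). □

### 4.3. Regularity of the Noise Support

Let $S_i=\{j:(i,j)\in\mathcal E\}$.

**Lemma 5.** *Fix $\tau$ and suppose that $p\sqrt n\to0$. W.h.p., for every $v\in[0,1/200]^n$ with $\|v\|\le\tau$, at most $r=\lceil3n+3m/n^2\rceil$ rows $i$ have $\sum_{j\in S_i}v_j>1/8$.*

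*Proof.* Round $v$ down to multiples of $n^{-2}$. This leaves at most $n^{2n}$ vectors, and a sum above $1/8$ stays above $1/10$. Fix one such vector and put $\kappa=40\log n$. Using $e^x-1\le x+x^2e^x$,

$$\Pr\Big(\sum_{j\in S_i}v_j>\tfrac1{10}\Big)\le\exp\big(-\kappa/10+p\kappa\tau\sqrt n+p\kappa^2\tau^2n^{1/5}\big)\le n^{-3}.$$

This occurs for $r$ rows with probability at most $(em/(n^3r))^r\le n^{-3n}$. A union bound completes the proof. □

### 4.4. Final Step in Proof of Theorem 2

We now prove part (a), taking $\nu_0\le1$. Fix a small $\theta>0$. Constants $c,C$ do not depend on $\theta$ or $\nu$. The $o(\cdot)$ terms may depend on them, but are uniform over the noise values and the optimum.

Put $L'=X-\hat E$, so that $\Delta=E-\hat E$. Comparison with the truth gives

$$\|\hat W\|_1+\lambda\|\hat E\|_1\le\Phi+\lambda\|E\|_1\le Cn^{3/2}, \tag{7}$$

where we used (6) and Lemma 4. Hence $\alpha\le C\sigma n/\nu=o(\sqrt n)$. Choose an integer sequence $M$ with

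$$\max(\sigma n,\log n)\ll M\ll\sqrt n .$$

**Step 1: Bounded relations.** The vectors $v_j=e_j-\hat w_j$ lie in $\ker L'$. By (7), all but $\theta n$ of them have $\ell_1$ norm at most $g=C\sqrt n/\theta$.

Draw $M+1$ of these independently and uniformly. Let $P$ project onto the subspace given by Lemma 2, whose codimension is at most $2\theta(M+1)$. All but $4\theta(M+1)$ positions $i$ have $P_{ii}\ge1/2$. For these, $\xi=Pe_i/P_{ii}$ has $\xi_i=1$ and $\|\xi\|^2\le2$. So the $i$th drawn vector is within a constant distance $R=R(\theta)\ge1$ of a combination of the others, with coefficient vector of norm at most $1$.

By exchangeability, the last drawn vector has this property with probability at least $1-4\theta$. We may therefore fix the first $M$ draws, as the columns of a matrix $V$, so that

$$v_j=y_j+V\xi_j,\qquad y_j\in\ker L',\quad\|y_j\|\le R,\quad\|\xi_j\|\le1 \tag{8}$$

for all $j$ in a set $\mathcal G$ of size at least $(1-5\theta)n$.

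Let $H$ index the rows of $V$ with $\ell_1$ norm above $1$, and let $V'$ be $V$ with these rows set to zero. Then $|H|\le Mg=o(n)$. The absolute row sums of $V'$ are at most $1$ and its absolute column sums are at most $g$. Hence $\|V'\|^2\le g$ and $\|V'\|_F^2\le Mg=o(n)$. In particular, $y_{jj}=1+o(1)$ for all but $o(n)$ indices $j\in\mathcal G$.

**Step 2: The cost of large coefficients.** Let $Y=(y_{lj})$ have columns $y_j$ for $j\in\mathcal G$, and zero columns otherwise. Then

$$\sum_{i\ge0}4^i\,\#\{\text{rows of }Y\text{ with norm}>2^i\}\le2\|Y\|_F^2\le2R^2n .$$

So there is $\tau=2^i$, bounded by a constant $\tau_0(\theta)$, such that the set $H'$ of rows with norm above $\tau$ satisfies $\tau^2|H'|\le\theta n$.

In each column $j$ of $Y$, keep one entry of largest modulus outside $H'\cup\{j\}$, and round it toward zero to a multiple of $1/n$. The rows of the resulting matrix $T$ have disjoint supports and norm at most $\tau$. Thus $T$ is a $\tau_0$-pattern. Apply Lemma 4 with $\eta=\theta/R$.

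Let $s_j'$ be $s_j$ with its entries in $H$ set to zero, so that $\|s_j-s_j'\|\le\sqrt{|H|/n}=o(1)$. For $j\in\mathcal G$, equation (8) and Lemma 4(a) give

$$\frac{\|\hat w_j\|_1}{\sqrt n}\ge s_j'^T\hat w_j=-s_j'^Tv_j\ge z_j^T\tilde a_j-\theta-C|y_{jj}-1|-|z_j^TAy_j|-|s_j^TV'\xi_j|-o(1).$$

Since $V'$ has rank at most $M$, Lemma 4(c) gives

$$\sum_{j\in\mathcal G}(s_j^TV'\xi_j)^2\le g\Gamma M=o(n).$$

Next, $Ay_j=AQy_j$. Split $AQ$ into its top $M$ singular components and a remainder, which has norm at most $C\alpha/M$ by Lemma 1. This gives

$$\sum_{j\in\mathcal G}(z_j^TAy_j)^2\le CR^2\big(\Gamma M+n\alpha^2/M^2\big)=o(n).$$

By Lemma 4(b), there is therefore a set $\mathcal G'\subseteq\mathcal G$ of size at least $(1-6\theta)n$ on which $y_{jj}\ge3/4$ and

$$\|\hat w_j\|_1\ge\varphi_j+\sqrt n\,\big(c\min(t_j^2,1)-3\theta\big).$$

Let $\beta$ be the number of $j\in\mathcal G'$ with $t_j>1/500$. Summing, and using $\varphi_j\le C\sqrt n$ outside $\mathcal G'$, we obtain

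$$\|\hat W\|_1\ge\Phi+c\beta\sqrt n-C\theta n^{3/2}. \tag{9}$$

Now repeat the argument with $T=0$. By Lemma 4(d), $s_j'^T\hat w_j$ then involves only the cluster of $j$. Hence

$$\|\hat W\|_1-\|\mathcal P_\Lambda\hat W\|_1\ge\Phi-C\theta n^{3/2}. \tag{10}$$

**Step 3: Flat relations.** Let $f_1,\dots,f_M$ be the top right singular vectors of $AQ$. Let $\Pi$ project onto the span of the vectors $Y^Tf_k$ and the rows of $Y$ indexed by $H'$. Put $\tilde Y=Y(I-\Pi)$.

The columns of $\tilde Y$ lie in $\ker L'$ and are orthogonal to every $f_k$. By Lemma 1,

$$\|A\tilde Y\|_F\le(C\alpha/M)R\sqrt n=o(\sqrt n). \tag{11}$$

The rows of $\tilde Y$ in $H'$ vanish. Every other row $l$ has norm at most $\tau$, and $|\tilde y_{lj}-y_{lj}|\le\tau\|\Pi e_j\|$. Moreover,

$$\sum_j\tau^2\|\Pi e_j\|^2\le\tau^2(|H'|+M)\le2\theta n .$$

Let $\mathcal J$ consist of those $j\in\mathcal G'\setminus H'$ for which both $t_j$ and $\tau\|\Pi e_j\|$ are at most $1/500$. Then $n-|\mathcal J|\le\beta+C\theta n$, and

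$$\tilde y_{jj}\ge\tfrac12,\qquad|\tilde y_{lj}|\le\tfrac1{200}\qquad(j\in\mathcal J,\ l\ne j).$$

**Step 4: Decoding the noise.** For each $l\in[n]$, apply Lemma 5, with bound $\tau_0$, to the vector with entries $|\tilde y_{lj}|$ for $j\in\mathcal J\setminus\{l\}$ and zeros elsewhere. Outside a set of at most $nr=o(m)$ exceptional rows $i$,

$$\sum_{j\in S_i\cap\mathcal J,\ j\ne l}|\tilde y_{lj}|\le\tfrac18\quad\text{for every }l .$$

Since $L'\tilde Y=0$, we have $\Delta\tilde Y=-L\tilde Y$. In entry $(i,j)$ of this identity, isolate the term $\Delta_{ij}\tilde y_{jj}$, and sum over $j\in S_i\cap\mathcal J$. For each non-exceptional row, this gives

$$\frac12\sum_{j\in S_i\cap\mathcal J}|\Delta_{ij}|\le\frac18\|\delta_i\|_1+\sum_{j\in S_i}|(L\tilde Y)_{ij}|. \tag{12}$$

We bound the last term. The support is independent of $U$, and $pm\gg n$. So w.h.p., for every $j$, the at most $2pm$ rows $u_i^T$ with $(i,j)\in\mathcal E$ form a matrix of norm at most $C\sqrt{pm}$. By Cauchy–Schwarz and (11),

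$$\sum_{(i,j)\in\mathcal E}|(L\tilde Y)_{ij}|\le Cpm\sqrt n\,\|A\tilde Y\|_F=o(\sigma mn).$$

It remains to bound the noise in the entries not covered by (12). Since $pn\ge1$, Chebyshev's inequality gives $\sum_i|S_i|^2\le3mp^2n^2$ w.h.p. By Cauchy–Schwarz, the exceptional rows contain $o(pmn)$ positions of $\mathcal E$, and by (3) they carry noise mass $o(\sigma mn)$. By (6), the columns outside $\mathcal J$ carry mass at most $C\sigma m(\beta+\theta n)$. Altogether,

$$\sum_{i,j}\min(|\Delta_{ij}|,|E_{ij}|)\le\tfrac14\|\Delta\|_1+C\sigma m(\beta+\theta n).$$

The inequality $|x-y|-|x|\ge|y|-2\min(|x|,|y|)$ now yields

$$\|\hat E\|_1-\|E\|_1\ge\tfrac12\|\Delta\|_1-C\sigma m(\beta+\theta n).$$

Insert this into (7), using $\lambda\sigma m=\nu\sqrt n$:

$$\|\hat W\|_1+\tfrac\lambda2\|\Delta\|_1\le\Phi+C\nu\sqrt n\,(\beta+\theta n). \tag{13}$$

Choose $\nu_0$ so that the coefficient of $\beta$ in (13) is at most half of that in (9). This choice does not depend on $\theta$. Comparing the two inequalities gives

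$$\beta\le C\theta n,\qquad\|\Delta\|_1\le C(\theta/\nu)\,\sigma mn .$$

Then (10) and (13) give $\|\mathcal P_\Lambda\hat W\|_1\le C\theta n^{3/2}$. For small $\theta$, (10) also gives $\|\hat W\|_1\ge cn^{3/2}$. Since $\|E\|_1\ge\sigma mn/b$, taking $\theta$ small in terms of $\epsilon$ and $\nu$ completes the proof. □

## 5. Conclusion

Bi-sparsity pursuit can make any data set self-expressive by overwriting a few samples. This limits the noise that a global optimum removes, whatever the value of $\lambda$. For Gaussian data in the proportional regime, the limit is a relative noise mass of order $n^{-1/2}$, and asymptotic recovery holds below it. Exact recovery in the same range, and the threshold for adversarial supports, remain open.
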